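# Tight Space Bounds for the Min Max Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives tight memory bounds for approximating min max correlation clustering when the edges of an $n$-vertex graph arrive in a stream. For one pass, the threshold is exactly 2: a $(2+\epsilon)$-approximate clustering can be found with $\tilde O(n)$ bits, while every fixed ratio below 2 requires $\Omega(n^2)$ bits. The previous one-pass ratio was $3+\epsilon$. For ratios close to 1, a different exponent appears. With $\tilde O(n^{3/2})$ bits, one pass estimates the optimum within $1+\epsilon$, and a second pass produces such a clustering. For small constant $\epsilon$, any $r$-pass algorithm for either task needs $\Omega(n^{3/2}/r)$ bits. In contrast, every fixed finite $l_p$-norm has a one-pass $(1+\epsilon)$-approximation with $\tilde O(n)$ bits. The lower bounds are unconditional. The algorithms use exponential time after reading the stream.

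## 1 Introduction

An instance of correlation clustering [6] marks every pair of $n$ vertices as positive or negative. A partition of the vertices disagrees with a positive pair that it separates, and with a negative pair that it keeps together. Write $\rho(v)$ for the number of disagreements at $v$. Puleo and Milenkovic [16] proposed minimizing the $l_p$-norm of the vector $\rho$. The case $p=1$ is the classical problem. The case $p=\infty$ is min max correlation clustering, which gives a guarantee to every individual vertex.

A similarity graph can be far larger than its vertex set, so one would like to cluster it without storing it. For the $l_1$-norm this costs almost nothing. One pass with $\tilde O(n)$ bits gives a $(1+\epsilon)$-approximation if running time is unrestricted [1, 7], and sketches of this size can match any polynomial-time algorithm [4]. Exact solutions need quadratic space in one pass [9]. These upper bounds rest on graph sparsifiers, which preserve the total number of disagreements but not the number at each vertex.

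For the min max objective, linear programming gave ratios of 48 [16], 7 [10] and 5 [14]. Heidrich, Irmai, and Andres [13] reached 4 by comparing neighborhoods. Roche [17] reached 3 by showing that the pivot of one cluster cannot steal vertices from another. Cao, Roche, and Su [8] turned this argument into a one-pass $(3+\epsilon)$-approximation with $\tilde O(n)$ bits. Ratios below $4/3$ are NP-hard [11], but this says nothing about memory. To our knowledge, no superlinear space lower bound was known for any constant ratio above 1.

We show that the min max objective behaves very differently from the $l_1$-norm. Throughout, $\epsilon\in(0,1)$, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$.

**THEOREM 1.1.** *One pass and $\tilde O(n)$ bits suffice to output a $(2+\epsilon)$-approximate min max clustering. For every fixed $\epsilon$, a one-pass algorithm that outputs a $(2-\epsilon)$-approximate clustering needs $\Omega(n^2)$ bits.*

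**THEOREM 1.2.** *With $\tilde O(n^{3/2})$ bits, one pass suffices to estimate the min max optimum within a factor $1+\epsilon$, and two passes suffice to output a $(1+\epsilon)$-approximate clustering. There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $r$-pass algorithm for either task needs $\Omega(n^{3/2}/r)$ bits.*

Thus a one-pass algorithm can learn the optimum almost exactly with much less memory than it needs to find a 1.99-approximate clustering. Also, an algorithm with $\tilde O(n)$ bits needs nearly $\sqrt n$ passes to get close to the optimum. The last theorem shows how the one-pass difficulty grows with $p$.

**THEOREM 1.3.** *For $1\le p<\infty$, one pass and $(1000/\epsilon)^p\cdot\tilde O(n)$ bits suffice to output a $(1+\epsilon)$-approximate clustering for the $l_p$-norm. For fixed $\epsilon$ and all sufficiently large $n$ and $p\le\infty$, a one-pass algorithm that outputs a $(2-\epsilon)$-approximate clustering needs $\Omega(n\min\{n,e^{\epsilon p/4}\})$ bits.*

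These are theorems about space. Unlike the algorithm of [8], ours finish with an exponential-time search. For the small ratios of Theorem 1.2, polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not determine the multi-pass complexity of ratios between $1+\epsilon_0$ and 2.

## 2 Technical Overview

Let $\phi$ be the optimum. Roche's algorithm builds a cluster from the neighborhood of a pivot, and this cluster is within distance $\phi$ of an optimal cluster $C$. Members of $C$ therefore pay at most $2\phi$. The factor 3 comes from outsiders that pass a similarity test against the pivot. We instead test each vertex against a small random sample of $C$, which we guess exhaustively as in [3]. Every accepted vertex then fits $C$ almost as well as a member. The no-stealing property now holds down to degree about $2\phi$, and the ratio drops to $2+\epsilon$.

To go below 2, the pivots must be chosen carefully. We show that $\tilde O(n/\phi)$ pivots in total determine a nearly optimal fractional clustering. Such a clustering has a description of $\tilde O(n/\phi)$ bits, so $\tilde O(n/\phi)$ sampled neighbors per vertex suffice to evaluate every description. The first pass finds the names of the best pivots, and the second reads their neighborhoods. When $\phi$ is small, we instead store $O(\phi)$ neighbors per vertex. The two methods meet at $\phi=\sqrt n$.

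For the one-pass lower bound, the end of the stream uses up the entire allowance of one vertex. A good cluster for that vertex must then reveal much of its neighborhood, although the algorithm did not know which vertex to remember.

For the multi-pass lower bound, $\Theta(\sqrt n)$ clusters encode an assignment to $\Theta(\sqrt n)$ Boolean variables. Each of $\Theta(n)$ further vertices can compare this assignment with a string of $\Theta(\sqrt n)$ bits held in its neighborhood. This embeds set disjointness on $\Theta(n^{3/2})$ bits. An error-correcting code creates the constant gap, a device also used in distributed lower bounds [5].

## 3 Preliminary Definitions

Adjacency always refers to the graph $G^+=(V,E^+)$ of positive edges.

**DEFINITION 1.** *Let $N[v]$ consist of $v$ and its neighbors, and let $d(v)=|N[v]|$. Put $\sigma_{vw}=1$ if $w\in N[v]$, and $\sigma_{vw}=-1$ otherwise.*

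**DEFINITION 2.** *For $y:V\to[0,1]$, let*
$$\rho(v,y)=\sum_w|\mathbf 1_{N[v]}(w)-y(w)|=d(v)-\sum_w\sigma_{vw}y(w).$$
*Sets are identified with their indicator functions, so $\rho(v,S)=|N[v]\Delta S|$. For a clustering $\mathcal C$, let $C_v$ be the cluster of $v$, let $\rho_{\mathcal C}(v)=\rho(v,C_v)$, and let $\mathrm{obj}(\mathcal C)=\max_v\rho_{\mathcal C}(v)$. The minimum of $\mathrm{obj}$ is $\mathrm{OPT}$.*

**DEFINITION 3.** *A streaming algorithm knows $V$ and reads a sequence of insertions and deletions of positive edges. It estimates the optimum within a factor $\alpha$ if it returns a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$.*

Our algorithms allow deletions and succeed with high probability, meaning $1-O(1/n)$. Our lower bounds hold without deletions and for success probability $2/3$.

**LEMMA 3.1** ([13, 17]). *If $C_u=C_v$, then $|N[u]\Delta N[v]|\le\rho_{\mathcal C}(u)+\rho_{\mathcal C}(v)$. Otherwise $|N[u]\cap N[v]|\le\rho_{\mathcal C}(u)+\rho_{\mathcal C}(v)$.*

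*Proof.* The first claim is the triangle inequality. For the second, each element of $N[u]\cap N[v]$ lies outside $C_u$ or outside $C_v$. ◻

We use two standard sketches.

- **Sparse recovery.** With $O(s\log n)$ bits, one can maintain a subset of $V$ under updates and recover it if its final size is at most $s$. It suffices to keep its size and its first $s$ power sums modulo a prime in $(n,2n]$.
- **Distance sketches** [2]. There is a random linear map $\Pi$ such that, for fixed sets $X,Y$, the vector $\Pi X-\Pi Y$ gives $|X\Delta Y|$ within a factor $1\pm\delta$, except with probability $f$. The map and each image take $O(\delta^{-2}\log(1/f)\log n)$ bits. As in [8], we keep $\Pi N[v]$ for every $v$.

**LEMMA 3.2.** *Let $0<\delta<1$ and $D,\lambda>0$. Let $R$ contain each vertex independently with probability $q=\min\{1,5\lambda/(\delta^2D)\}$, and put*
$$\hat\rho_R(v,y)=d(v)-\frac1q\sum_{w\in R}\sigma_{vw}y(w).$$
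*For fixed $y$ and $v$ with $d(v)\le D$, with probability at least $1-2e^{-\lambda}$,*
$$|\hat\rho_R(v,y)-\rho(v,y)|\le\delta\max\{D,\rho(v,y)\}.$$

*Proof.* Assume $q<1$, and let $B=\max\{D,\rho(v,y)\}$. Then $\sum_wy(w)\le d(v)+\rho(v,y)\le2B$. The error is a sum of independent centered terms of absolute value at most $1/q$ and total variance at most $2B/q$. By Bernstein's inequality, its absolute value exceeds $\delta B$ with probability at most $2\exp(-\delta^2Bq/5)\le 2e^{-\lambda}$. ◻

## 4 Algorithms

Fix an optimal clustering $\mathcal C^*$. In Sections 4–7, let $\phi=\mathrm{OPT}$ and $\delta=\epsilon/1000$. The algorithms do not know $\phi$.

Both algorithms use the procedure of Section 5. It handles the case $\phi=0$. Otherwise it returns a degree threshold $D$ and a family $\mathcal L$ of finished clusters. Let $W$ be the set of vertices outside these clusters, and let $\eta=\delta D$. There are only $O(\log n)$ possible values of $D$. We collect the data below for each of them, with fresh randomness, so the analysis may treat $D$ and $W$ as fixed.

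Draw $R$ as in Lemma 3.2 with $\lambda=5\ln n$, and recover $N[v]\cap R$ for every $v\in W$. Let $s=\lceil100\delta^{-2}\ln n\rceil$. A *candidate set* is a set
$$A(T,\psi)=\{v\in W:\hat\rho_R(v,T)\le\psi+\eta\},$$
where $T\subseteq R\cap W$, $|T|\le s$ and $\psi\in\{0,\dots,D\}$.

**Algorithm 1 (one pass)**

```
During the pass, keep one more independent distance sketch.
F ← all singletons of W
for each candidate set A(T,ψ) and each pivot u ∈ T do
    add {w ∈ A(T,ψ) : w ∈ N[u] or d(w) > 2ψ + 2η} to F
Estimate ρ(v,S) within 1 ± δ for all S ∈ F and v ∈ S.
Among the partitions of W into members of F, choose one
    whose largest estimated disagreement is smallest.
return this partition together with 𝓛
```

The second algorithm uses several pivots per cluster. A *plan* consists of:

- an integer $\psi\in\{0,\dots,D\}$;
- candidate sets $A_1,\dots,A_k$, where $k\le n/\eta$;
- pairs $(u_1,i_1),\dots,(u_m,i_m)\in W\times[k]$, where $m\le8n\ln(n+1)/(\delta^2D)$. The vertices $u_j$ are the *pivots*.

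A label $i\in[k]$ is *allowed* for $w\in W$ if $w\in A_i$. The label 0, which stands for a singleton, is allowed if $d(w)\le\psi+\eta$. We require that every $w\in W$ have an allowed label. With $\theta=\delta/4$, the plan gives $w$ the following probability distribution on its allowed labels:
$$y_i(w)\ \propto\prod_{j:\,i_j=i}(1+\theta\sigma_{u_jw}).\tag{4.1}$$
In all other cases, including $w\notin W$, put $y_i(w)=0$. The *value* of the plan is the maximum of $\psi+\eta$ and all $\rho(v,y_i)$ with $i\in[k]$ and $v\in A_i$. A plan is specified by a string of $b=\tilde O(n/D)$ bits.

**Algorithm 2 (one pass for the value, two for the clustering)**

```
if D ≤ √n / δ² then
    Recover N[v] for all v ∈ W and partition W optimally.
else
    Pass 1: draw R′ as in Lemma 3.2 with λ = b + 5 ln n,
        and recover N[v] ∩ R′ for all v ∈ W.
    Estimate the value of every plan from R′; choose the best.
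    Pass 2: recover the neighborhoods of the chosen pivots.
    Each w ∈ W independently draws a label from (4.1).
    Each label i ≥ 1 forms a cluster; label 0 gives singletons.
return the partition of W together with 𝓛
```

The estimates are available after the first pass, because evaluating (4.1) at $w\in R'$ requires only the candidate sets, $d(w)$, and the sets $N[u_j]\cap R'$.

Call a vertex *heavy* if $d(v)>2\phi+2\eta$. Sections 5–7 prove that the following statements hold with high probability.

1. **(High-Degree Clusters).** We have $6\phi\le D\le132\phi$, and $\mathcal L$ consists of the clusters of $\mathcal C^*$ that contain a vertex with $d(v)>D$. The largest disagreement in these clusters is known within $1\pm\delta$.
2. **(Inclusion).** For every cluster $C\subseteq W$ of $\mathcal C^*$, the set $A_C=A(C\cap R,\phi)$ is a candidate set containing $C$. Every $v\in A_C$ has $\rho(v,C)\le\phi+2\eta$. If $|C|>\eta$, then $C\cap R\neq\emptyset$.
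3. **(No Stealing).** Every heavy vertex of $A_C$ belongs to $C$. If distinct clusters $C,C'\subseteq W$ of $\mathcal C^*$ both contain heavy vertices, then $A_C\cap A_{C'}=\emptyset$.
4. **(Few Pivots).** Some plan has value at most $\phi+3\eta$.

By the first statement, $\eta\le132\delta\phi$, every $v\in W$ has $d(v)\le D$, and every optimal cluster in $W$ has size at most $D+\phi\le2D$.

**THEOREM 4.1.** *With high probability, Algorithm 1 outputs a clustering with objective at most $(2+\epsilon)\phi$.*

*Proof.* Let $C\subseteq W$ be a cluster of $\mathcal C^*$ with a heavy vertex. Then $|C|>\phi+2\eta$, so there is a pivot $u\in C\cap R$. The family $F$ contains
$$S_C=\{w\in A_C: w\in N[u]\text{ or }w\text{ is heavy}\}.$$
No Stealing gives $S_C\setminus C\subseteq N[u]\setminus C$, and Inclusion gives $C\setminus S_C\subseteq C\setminus N[u]$. Hence $|S_C\Delta C|\le\rho(u,C)\le\phi$. This is the closeness argument of [17]. Every $v\in S_C$ therefore satisfies
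$$\rho(v,S_C)\le\rho(v,C)+\phi\le2\phi+2\eta.$$
The sets $S_C$ are disjoint and cover the heavy vertices of $W$. Each remaining vertex of $W$ pays at most $2\phi+2\eta$ as a singleton. So $W$ has a partition into members of $F$ with all disagreements at most $2\phi+2\eta$.

The family $F$ has $n^{O(s)}$ members and is independent of the last sketch. We choose the failure probability of that sketch to be $n^{-\Theta(s)}$, small enough for a union bound. The output then has objective at most $\frac{1+\delta}{1-\delta}(2\phi+2\eta)\le(2+\epsilon)\phi$. ◻

**THEOREM 4.2.** *With high probability, Algorithm 2 outputs a clustering with objective at most $(1+\epsilon)\phi$, and its first pass determines a number in $[\phi,(1+\epsilon)\phi]$.*

*Proof.* Suppose $D>\sqrt n/\delta^2$. Condition on $R$, which fixes the family of plans. Apply Lemma 3.2 to $R'$, with a union bound over plans, labels and vertices. With high probability, every plan of value $x$ has estimated value within $\delta\max\{D,x\}$ of $x$.

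By Few Pivots, the chosen plan has estimated value $\hat x\le\phi+4\eta$. Its true value $x$ is at most $D$, since otherwise $\hat x>(1-\delta)D>\phi+4\eta$. Thus $x\le\hat x+\eta$.

Let $S_i\subseteq A_i$ be the set of vertices that draw label $i\geq 1$. For $v\in A_i$, the quantity $\rho(v,S_i)$ is a sum of independent indicator variables with total mean $\rho(v,y_i)\le x\le D$. By the Chernoff bound, it exceeds $x+\eta$ with probability at most $e^{-\delta^2D/3}\le e^{-\sqrt n/3}$. Vertices with label 0 pay at most $x$. So, with high probability, all disagreements in $W$ are at most
$$U:=\hat x+2\eta\le\phi+6\eta\le(1+\epsilon)\phi.$$

If $D\le\sqrt n/\delta^2$, let $U\le\phi$ be the exactly computed optimum on $W$. In both cases the output has the claimed objective. For the estimate, divide the estimated largest disagreement in $\mathcal L$ by $1-\delta$, and take the maximum with $U$. This number is at most $(1+\epsilon)\phi$. It bounds the objective of an actual clustering, so it is at least $\phi$. ◻

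## 5 High-Degree Clusters

The following procedure is a sketched version of the algorithm of [13].

**THEOREM 5.1.** *With high probability, one pass and $\tilde O(n)$ bits suffice either to find a clustering with objective 0 or to obtain statement 1, with $D/6$ a power of two.*

*Proof.* Keep all degrees and two independent distance sketches. Use the first to estimate every $|N[u]\Delta N[v]|$ within $1\pm\frac14$. For an integer $0\le t\le22n$ and a vertex $u$ with $d(u)>6t$, let $K_t(u)$ be the set of vertices at estimated distance at most $3t$ from $u$.

Suppose $t\ge\phi$, and apply Lemma 3.1. A vertex of $C_u^*$ is at distance at most $2t$ from $u$. Any other vertex is at distance at least $d(u)-2t>4t$. Hence $K_t(u)=C_u^*$.

Let $\mathcal C_t$ consist of the sets $K_t(u)$ and singletons for the remaining vertices. If this is not a partition, use only singletons. For $t\ge\phi$ we have $\mathrm{obj}(\mathcal C_t)\le6t$. The second sketch estimates all disagreements in all the clusterings $\mathcal C_t$ within $1\pm\delta$.

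Take the least $t$ for which the estimated objective is at most $8t$. Then $t\le\phi\le\mathrm{obj}(\mathcal C_t)\le11t$. If $t=0$, return $\mathcal C_0$. Otherwise let $t'$ be the least power of two with $t'\ge11t$, so that $\phi\le t'\le22\phi$. Return $D=6t'$ and $\mathcal L=\{K_{t'}(u):d(u)>D\}$. ◻

## 6 Inclusion and No Stealing

**LEMMA 6.1.** *Statement 2 holds with high probability.*

*Proof.* Since $|C|\le2D$, the expected size of $C\cap R$ is at most $s/2$. By the Chernoff bound, $|C\cap R|\le s$ for all $C$ with high probability. If $|C|>\eta$, then $R$ misses $C$ with probability at most $(1-q)^\eta\le n^{-25}$.

Apply Lemma 3.2 to all pairs $(v,C)$, and note that $\hat\rho_R(v,C)=\hat\rho_R(v,C\cap R)$. A member of $C$ has estimate at most $\phi+\eta$, so it lies in $A_C$. Conversely, let $v\in A_C$. Then $\rho(v,C)\le D$, since otherwise its estimate would exceed $(1-\delta)D>\phi+\eta$. The estimation error is thus at most $\eta$, and $\rho(v,C)\le\phi+2\eta$. ◻

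**THEOREM 6.1.** *Statement 2 implies statement 3.*

*Proof.* Suppose $w\in A_C\setminus C$. The clusters $C$ and $C_w^*$ are disjoint, so
$$d(w)\le|N[w]\setminus C|+|N[w]\setminus C_w^*|\le(\phi+2\eta)+\phi.$$
Thus $w$ is not heavy. Next, suppose $w\in A_C\cap A_{C'}$. Then
$$|C|+|C'|=|C\Delta C'|\le\rho(w,C)+\rho(w,C')\le2\phi+4\eta.$$
A cluster with a heavy vertex has more than $\phi+2\eta$ elements, so $C$ and $C'$ cannot both contain one. ◻

## 7 Few Pivots

We use a multiplicative weights argument of the kind found in [12]. A vertex becomes a pivot when the current fractional cluster serves it noticeably worse than the optimal cluster does.

**THEOREM 7.1.** *Statement 2 implies statement 4.*

*Proof.* Let $C_1,\dots,C_k$ be the clusters of $\mathcal C^*$ in $W$ that have more than $\eta$ vertices. Take $\psi=\phi$ and $A_i=A_{C_i}$. For $w\in W$, put $i(w)=i$ if $w\in C_i$, and $i(w)=0$ if there is no such $i$. In the latter case $d(w)\le\phi+\eta$. So the label $i(w)$ is always allowed.

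Begin with no pivots, and consider the nonnegative potential
$$\Psi=-\sum_{w\in W}\ln y_{i(w)}(w).$$
Initially $\Psi\le n\ln(n+1)$. As long as some $i\in[k]$ and $u\in A_i$ satisfy $\rho(u,y_i)>\rho(u,C_i)+\eta$, append the pair $(u,i)$.

This step multiplies the weight of label $i$ at $w$ by $1+\theta\sigma_{uw}$. It multiplies the total weight at $w$ by $1+\theta\sigma_{uw}y_i(w)$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$, the potential changes by
$$\begin{aligned}
\sum_{w\in W}\ln(1+\theta\sigma_{uw}y_i(w))-\sum_{w\in C_i}\ln(1+\theta\sigma_{uw})
&\le\theta\big(\rho(u,C_i)-\rho(u,y_i)\big)+\theta^2|C_i|\\
&\le-\theta\eta+2\theta^2D\\
&=-\delta^2D/8.
\end{aligned}$$
The process therefore stops within $8n\ln(n+1)/(\delta^2D)$ steps. At that point, every $v\in A_i$ has $\rho(v,y_i)\le\rho(v,C_i)+\eta\le\phi+3\eta$. ◻

## 8 One-Pass Lower Bound

In both lower bounds, $\phi$ is a positive integer that we choose. We first show how to give each vertex its own budget.

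Let $H$ be a graph with integer budgets $0\le b(v)\le\phi$. Divide $V(H)$ into $\lceil|V(H)|/\phi\rceil$ groups of at most $\phi$ vertices. For each group, add a clique of $6\phi$ new vertices, and join each $v$ in the group to $\phi-b(v)$ of them. The resulting *padded graph* has at most $7|V(H)|+6\phi$ vertices.

**LEMMA 8.1.** *(a) If $H$ has a clustering in which each $v$ has at most $b(v)$ disagreements, then the padded graph has optimum at most $\phi$.*

*(b) Let $0\le\tau\le\phi$. Consider a clustering of the padded graph, or of its disjoint union with another graph. If every vertex of the padded graph has at most $\phi+\tau$ disagreements, then in the restriction to $H$ each $v$ has at most $b(v)+\tau$.*

*Proof.* For (a), make each new clique a cluster. For (b), let $v\in V(H)$, and let $z$ lie in the clique of its group. Then $|N[v]\Delta N[z]|\ge5\phi>2(\phi+\tau)$, so Lemma 3.1 separates $v$ from $z$. Thus $v$ pays for all of its $\phi-b(v)$ new edges. ◻

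**THEOREM 8.1.** *The lower bound of Theorem 1.3 holds. Its case $p=\infty$ is the lower bound of Theorem 1.1.*

*Proof.* Put
$$k=\lfloor\min\{n,e^{\epsilon p/4}\}/200\rfloor,\qquad m=\lfloor\epsilon k/4\rfloor,\qquad\phi=k+m.$$
We may assume $k\ge32/\epsilon$. The graph $H$ has a set $[k]\times[5]$ of *items* and $m$ *testers*. Tester $t$ is adjacent to a set $X_t$ that contains one uniformly random item from each of the $k$ rows. All choices are independent. One uniformly random tester $t^*$ has budget 0, and all other vertices have budget $\phi$.

The padded graph, which we call a *block*, has at most $50k$ vertices. Take $h=\lfloor n/(50k)\rfloor$ disjoint blocks, with independent sets $X_t$ and the same index $t^*$. Add isolated vertices to reach $n\le100kh$ vertices. The stream ends with the edges joining the testers $t^*$ to their cliques. Its earlier part does not depend on $t^*$.

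Clustering $t^*$ with $X_{t^*}$, and leaving the rest of $H$ as singletons, meets every budget. By Lemma 8.1(a), the optimal $l_p$-norm is at most $\phi n^{1/p}$. In a $(2-\epsilon)$-approximate clustering, the number of vertices with more than $(2-\epsilon/2)\phi$ disagreements is therefore at most
$$n\left(\frac{2-\epsilon}{2-\epsilon/2}\right)^p\le ne^{-\epsilon p/4}\le h/2.$$
For $p=\infty$ there are none. So Lemma 8.1(b) applies, with $\tau=(1-\epsilon/2)\phi$, in at least half of the blocks. In each of them, the set $S$ of that block's items clustered with $t^*$ satisfies
$$|S\Delta X_{t^*}|\le(1-\epsilon/2)\phi\le(1-\epsilon/4)k.$$

Say that $S$ *predicts* $X_t$ if $|S\Delta X_t|\le(1-\epsilon/4)k$, or equivalently if $2|S\cap X_t|-|S|\ge\epsilon k/4$. For a fixed set $S$ with $s_j$ items in row $j$,
$$\mathbb E\,2^{2|S\cap X_t|-|S|}=\prod_j2^{-s_j}(1+3s_j/5)\le1.$$
By Markov's inequality, $S$ predicts $X_t$ with probability at most $2^{-\epsilon k/4}$.

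Suppose the algorithm uses $B$ bits. Fix its random choices so that it succeeds with probability at least $2/3$ on our distribution. With probability at least $1/3$ over the sets $X_t$, it succeeds for at least half of the values of $t^*$.

The memory state before the final edges determines one set $S$ for each block and each value of $t^*$. In the event just described, at least $hm/4$ of these $hm$ sets predict their targets. The targets are independent, so a union bound over memory states and subsets of targets gives
$$\tfrac13\le2^B\cdot2^{hm}\cdot2^{-(\epsilon k/4)(hm/4)}.$$
Hence $B\ge hm(\epsilon k/16-1)-2=\Omega(\epsilon^2nk)$. ◻

## 9 Multi-Pass Lower Bound

We use two published results.

- **Disjointness** [15]. Deciding whether two $N$-bit strings, held by Alice and Bob, have a common 1 requires $\Omega(N)$ bits of randomized communication, with any number of rounds.
- **Codes** [18]. There is a constant $0<\gamma<1$ such that, for every $k$, some map $E:\{0,1\}^k\to\{0,1\}^{k'}$ with $k'=O(k)$ has a Boolean circuit of size $O(k)$ and sends distinct strings to strings that differ in more than $\gamma k$ positions.

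Take $N=k^3$. Split Alice's input into strings $\alpha_{ab}\in\{0,1\}^k$ and Bob's into strings $\beta_{ab}\in\{0,1\}^k$, for $a,b\in[k]$.

**The formula.** Consider Boolean variables $f,g,x,x'\in\{0,1\}^k$ and $z,z'\in\{0,1\}^{k'}$, and the condition
$$\Big(\bigvee_af_a\Big)\wedge\Big(\bigvee_bg_b\Big)\wedge\Big(\bigvee_j(x_j\wedge x_j')\Big)\wedge\big(z=E(x)\big)\wedge\big(z'=E(x')\big).\tag{9.1}$$
This condition has a circuit of size $O(k)$. Adding a variable for each gate gives a CNF formula $\Phi$ with $O(k)$ variables and clauses, whose satisfying assignments project exactly onto the solutions of (9.1). Each clause has at most three literals, on distinct variables. The formula does not depend on the players' inputs. A *code literal* is a literal of one of the $2k'$ variables in $z,z'$.

**The graph.** Let $L$ be an integer fixed below. The graph $H$ has three kinds of vertices.

- **Cores.** There is a clique $Z_u$ of size $20L$ for each variable $u$, and a clique $Z_a$ of size $24L$ for each $a\in[k]$.
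- **Weights.** For each literal $\ell$ of a variable $u$, there is an independent set $Y_\ell$ of size $6L$, completely joined to $Z_u$.
- **Satellites.** Call the sets $P_\ell=Z_u\cup Y_\ell$ and $P_a=Z_a$ *ports*. Each satellite $v$ is completely joined to at most three ports, which have distinct cores. We say that $v$ is *attached* to these cores, and write $\pi(v)$ for the total size of its ports.

The satellites are as follows.

1. Each clause has a satellite, whose ports are the sets $P_\ell$ for its literals $\ell$.
2. For each $a\in[k]$ and each code literal $\ell$, there is a *messenger* $\mu(a,\ell)$ with ports $P_{\neg\ell}$ and $P_a$.
3. For each pair $(a,b)$, each player has a *tester* with ports $P_{\neg f_a}$, $P_{\neg g_b}$ and $P_a$.

Finally, Alice joins her tester for $(a,b)$ to the $k'$ messengers $\mu(a,\ell)$ whose literals together assert $z=E(\alpha_{ab})$. Bob joins his tester to the $k'$ messengers $\mu(a,\ell)$ whose literals assert $z'=E(\beta_{ab})$. Only these last edges depend on the inputs.

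Each core has $O(k)$ attached satellites, regardless of $L$. Choose $L=O(k)$ larger than this number and larger than $k$ and $k'$. Put $\phi=56L$, and assign the following budgets, all of which lie in $[0,\phi]$.

| Vertex $v$ | Budget $b(v)$ |
|---|---|
| core vertex | $7L$ |
| weight | $21L$ |
| clause satellite or messenger | $\pi(v)-22L$ |
| tester | $\pi(v)-24L+k'+1$ |

**LEMMA 9.1.** *If the inputs have a common 1, then some clustering of $H$ meets all budgets.*

*Proof.* Suppose $\alpha_{ab}$ and $\beta_{ab}$ have a common 1. Satisfy $\Phi$ with $x=\alpha_{ab}$ and $x'=\beta_{ab}$, and with $f_a$ and $g_b$ as the only true entries of $f$ and $g$.

Start a cluster from the port of each true literal, and from $P_{a'}$ for each $a'\in[k]$. Leave the weights of false literals as singletons. A satellite that has the port of a true literal joins one such port. This covers all clause satellites. Any other satellite joins its port of the form $P_{a'}$.

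A core vertex pays for at most $6L$ weights and $L$ satellites. A weight pays at most $7L$ if its literal is true, and at most $21L$ otherwise.

A satellite $v$ that joins a port $P$ has exactly $\pi(v)-|P|$ disagreements with non-satellites. It has at most $2L$ with satellites, since at most $L$ are adjacent to it and at most $L$ are in its cluster. As $|P|\ge24L$, clause satellites and messengers meet their budgets. So does any tester that joins the port of a literal, where $|P|=26L$.

Only the two testers for $(a,b)$ remain. Their cluster consists of themselves, $Z_a$, and the $2k'$ messengers $\mu(a,\ell)$ with $\ell$ true. For each of the two testers, these messengers include all $k'$ that are adjacent to it. It therefore pays exactly $\pi(v)-24L+k'+1$. ◻

**LEMMA 9.2.** *If some clustering of $H$ exceeds no budget by more than $\gamma k$, then the inputs have a common 1.*

*Proof.* Recall that $\gamma k<L$, so each core vertex pays at most $8L$. The closed neighborhoods of two vertices in the same core share at least $20L$ elements. Those of two vertices in different cores differ in at least $40L$ elements. By Lemma 3.1, each core lies within one cluster, and different cores lie in different clusters.

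A weight cannot lie in the cluster of a core other than its own, since it would pay at least $40L>22L$.

Every satellite $v$ pays at most $\pi(v)-21L$. It must lie in the cluster of a core to which it is attached. Otherwise its cluster could contain at most $18L$ vertices of its ports, all weights, and it would pay at least $\pi(v)-18L$.

For a literal $\ell$ of $u$, let $w_\ell$ be the number of vertices of $Y_\ell$ in the cluster of $Z_u$. Set $u$ to true exactly when $w_u>w_{\neg u}$. If a satellite $v$ with port $P_\ell$ lies in this cluster, then it pays at least
$$\pi(v)-20L-w_\ell+w_{\neg\ell}.$$
This forces $w_\ell>w_{\neg\ell}$, so $\ell$ is true.

Applying this observation to the clause satellites shows that the assignment satisfies $\Phi$. Choose $a,b$ with $f_a$ and $g_b$ true. The same observation puts both testers for $(a,b)$ in the cluster of $Z_a$. It also puts there all $2k'$ messengers $\mu(a,\ell)$ with $\ell$ true.

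Suppose $z$ and $E(\alpha_{ab})$ differ in $e$ positions. Then Alice's tester $v$ is non-adjacent to $k'+e$ of these messengers, and also to Bob's tester. Its cluster contains no weight and no other core. So $v$ pays at least
$$\pi(v)-24L+k'+e+1=b(v)+e.$$
Thus $e\le\gamma k$. Since $z=E(x)$, the distance of the code gives $x=\alpha_{ab}$. In the same way, $x'=\beta_{ab}$. By (9.1), these two strings have a common 1. ◻

**THEOREM 9.1.** *The lower bound of Theorem 1.2 holds.*

*Proof.* The padded graph of $H$ has $O(k^2)$ vertices. Choose $k=\Theta(\sqrt n)$ and add isolated vertices to reach $n$. By Lemmas 8.1, 9.1 and 9.2, we have $\mathrm{OPT}\le\phi$ if the inputs have a common 1, and $\mathrm{OPT}>\phi+\gamma k$ otherwise. Since $\phi=O(k)$, some absolute constant $\epsilon_0>0$ satisfies $\epsilon_0\phi\le\gamma k$.

The budgets, and hence the padding, do not depend on the inputs. Alice streams the fixed edges and her own edges, and Bob streams his. They simulate $r$ passes with $B$ bits of memory using at most $2rB$ bits of communication. An estimate within $1+\epsilon_0$ decides disjointness. So does a $(1+\epsilon_0)$-approximate clustering: with $O(n\log n)$ further bits, the players share it and add their edge counts at each vertex to find its objective. Hence $2rB+O(n\log n)=\Omega(k^3)=\Omega(n^{3/2})$. ◻

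## 10 Finite Norms

For finite $p$, we can afford a moderate error on a small fraction of each cluster. This allows one sketch to evaluate all clusterings.

**THEOREM 10.1.** *Let $1\le p<\infty$ and $\delta=\epsilon/1000$. With high probability, one pass and $O(\delta^{-p-2}n\log^2n)$ bits suffice to estimate $\|\rho_{\mathcal C}\|_p$ within $1\pm36\delta$ for all clusterings $\mathcal C$ simultaneously.*

*Proof.* Let $\beta=\delta^p/8$. Keep one shared distance sketch that estimates all distances $|N[u]\Delta N[v]|$ within $1\pm\delta$. Also give each vertex $v$ its own independent sketch of $N[v]$, with accuracy $\delta$ and failure probability $n^{-5/\beta}$.

For a nonempty set $S$ and $v\in S$, write $\rho_v=\rho(v,S)$, and let $e_v$ be its estimate from the sketch of $v$. Call $v$ *bad* for $S$ if $|e_v-\rho_v|>\delta\rho_v$. By independence, $S$ has at least $\beta|S|$ bad vertices with probability at most $2^{|S|}n^{-5|S|}$. There are at most $n^j$ sets of size $j$. So, with high probability, every $S$ has fewer than $\beta|S|$ bad vertices.

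Fix $S$, and let $M$ be the $\lceil3|S|/4\rceil$-th smallest of the numbers $e_v$. Since $\beta\le1/8$, more than half of the vertices of $S$ have $\rho_v\le2M$, and at least $|S|/8$ have $\rho_v\ge M/2$.

Let $h_v$ be a median, over $u\in S$, of the shared estimates of $|N[u]\Delta N[v]|$. The true distance differs from $\rho_v$ by at most $\rho_u$. It follows that $\rho_v$ lies in the known interval
$$I_v=\{x\ge0:|h_v-x|\le\delta x+4M\}.$$
Let $\tilde e_v$ be the point of $I_v$ closest to $e_v$. If $v$ is not bad, then $|\tilde e_v-\rho_v|\le\delta\rho_v$. For every $v$, we have $|\tilde e_v-\rho_v|\le\delta(\tilde e_v+\rho_v)+8M$, which implies $|\tilde e_v-\rho_v|\le4\delta\rho_v+16M$. Taking norms over $S$ gives
$$\|\tilde e-\rho\|_p\le4\delta\|\rho\|_p+16M(\beta|S|)^{1/p}\le36\delta\|\rho\|_p,$$
because $\|\rho\|_p\ge(M/2)(|S|/8)^{1/p}$. Summing $p$-th powers over the clusters of $\mathcal C$ proves the theorem. ◻

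A clustering with the smallest estimate has ratio at most $(1+36\delta)/(1-36\delta)\le1+\epsilon$. Together with Theorem 8.1, this proves Theorem 1.3.

## 11 Space Analysis

It remains to account for the memory of Algorithms 1 and 2. The degrees, the sketches of Section 5, and the samples $R$ and $R'$ take $\tilde O(n)$ bits. Every $v\in W$ has $d(v)\le D$, so $|N[v]\cap R|\le s$ with high probability. Sparse recovery of these sets takes $\tilde O(n)$ bits. We maintain the recovery structures for all vertices and decode only those in $W$.

Algorithm 1 needs no other adjacency information. Its pivots lie in $R$, and $w\in N[u]$ holds exactly when $u\in N[w]\cap R$. Its last sketch takes $O(\delta^{-2}s\log^2n)$ bits per vertex. The total is $\tilde O(n)$.

In Algorithm 2, the case $D\le\sqrt n/\delta^2$ takes $O(nD\log n)=\tilde O(n^{3/2})$ bits. In the other case, with high probability every $v\in W$ has
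$$|N[v]\cap R'|=O\big(\delta^{-2}(b+\log n)\big)=\tilde O(n/D).$$
The first pass then takes $\tilde O(n^2/D)=\tilde O(n^{3/2})$ bits. The second pass recovers $\tilde O(n/D)$ neighborhoods of size at most $D$, which adds $\tilde O(n)$ bits.

Collecting data for all possible values of $D$ costs a factor $O(\log n)$. Candidate sets, members of $F$, partitions and plans are generated one at a time, and the numbers $y_i(w)$ are recomputed when needed. The final searches therefore stay within the same bounds. With Theorems 4.1, 4.2, 8.1 and 9.1, this proves Theorems 1.1 and 1.2.

## References

[1] Kook Jin Ahn, Graham Cormode, Sudipto Guha, Andrew McGregor, and Anthony Wirth. Correlation clustering in data streams. *Algorithmica*, 83, 2021.

[2] Noga Alon, Yossi Matias, and Mario Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 1999.

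[3] Sanjeev Arora, David Karger, and Marek Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1), 1999.

[4] Sepehr Assadi, Sanjeev Khanna, and Aaron Putterman. Correlation clustering and (de)sparsification: Graph sketches can match classical algorithms. In *STOC*, 2025.

[5] Nir Bachrach, Keren Censor-Hillel, Michal Dory, Yuval Efron, Dean Leitersdorf, and Ami Paz. Hardness of distributed optimization. In *PODC*, 2019.

[6] Nikhil Bansal, Avrim Blum, and Shuchi Chawla. Correlation clustering. *Machine Learning*, 56(1–3), 2004.

[7] Soheil Behnezhad, Moses Charikar, Weiyun Ma, and Li-Yang Tan. Single-pass streaming algorithms for correlation clustering. In *SODA*, 2023.

[8] Nairen Cao, Steven Roche, and Hsin-Hao Su. Min-max correlation clustering via neighborhood similarity. In *ESA*, 2025. arXiv:2502.12519.

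[9] Amir Carmel, Debarati Das, Evangelos Kipouridis, and Evangelos Pipis. Fitting tree metrics and ultrametrics in data streams. arXiv:2504.17776, 2025.

[10] Moses Charikar, Neha Gupta, and Roy Schwartz. Local guarantees in graph cuts and clustering. In *IPCO*, 2017.

[11] Vaggos Chatziafratis, Neha Gupta, and Euiwoong Lee. Inapproximability for local correlation clustering and dissimilarity hierarchical clustering. arXiv:2010.01459, 2020.

[12] Moritz Hardt and Guy Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[13] Holger Heidrich, Jannik Irmai, and Bjoern Andres. A 4-approximation algorithm for min max correlation clustering. In *AISTATS*, 2024.

[14] Sanchit Kalhan, Konstantin Makarychev, and Timothy Zhou. Correlation clustering with local objectives. In *NeurIPS*, 2019.

[15] Bala Kalyanasundaram and Georg Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

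[16] Gregory Puleo and Olgica Milenkovic. Correlation clustering and biclustering with locally bounded errors. *IEEE Transactions on Information Theory*, 64(6), 2018.

[17] Steven Roche. *A 3-approximation Algorithm for the Min Max Correlation Clustering Problem*. Scholar of the College thesis, Boston College, 2025.

[18] Daniel Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42(6), 1996.
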